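\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\eps}{\varepsilon}
\newcommand{\PCA}{\boldsymbol{\Sigma}^1_2}
\newcommand{\CA}{\boldsymbol{\Pi}^1_1}
\DeclareMathOperator{\meas}{meas}
\DeclareMathOperator{\dist}{dist}

\title[Complexity of limit solutions]{The exact descriptive complexity of $\mathcal L^1$ limit solutions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Aronna and Rampazzo associated three classes of solutions with the impulsive system
$$\dot x=f(t,x,u,v)+\sum_{\alpha=1}^m g_\alpha(x)\dot u_\alpha:$$
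limit solutions, simple limit solutions and BV simple limit solutions. They represented the last class by graph completions. We show that, in general, the other two classes admit no Borel representation, even for the zero input and continuous outputs.

We construct one polynomial system in $\R^{27}$ with two inputs, and a real analytic variant with linear growth. For each initial state in a three-parameter family we consider explicit curves $x_\lambda$, $\lambda\in[0,1]$, of degree at most two in $t$. As the initial state varies: i) the set of $\lambda$ for which $x_\lambda$ is a simple limit solution for $u\equiv0$ runs through exactly the $\PCA$ subsets of $[0,1]$; ii) the set of $\lambda$ for which $x_\lambda$ is a limit solution for $u\equiv 0$ runs through exactly the coanalytic subsets. Matching upper bounds hold for general systems and continuous inputs. Every set in i) also occurs as the intersection of a segment with the set reachable by simple limit solutions. Whether all these intersections are Lebesgue measurable in the segment is independent of ZFC.
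\end{abstract}

\maketitle

\section{Introduction}

\subsection{Representing limit solutions}

The impulsive Cauchy problem
\begin{align}
\label{E}\tag{E} \dot x&=f(t,x,u,v)+\sum_{\alpha=1}^m g_\alpha(x)\dot u_\alpha,\qquad t\in[0,T],\\
\label{IC}\tag{IC} x(0)&=\bar x\in\R^d,
\end{align}
has a classical meaning as long as the input $u:[0,T]\to U\subset\R^m$ is absolutely continuous. In problems without coercivity one has to pass to limits along which $\dot u$ is unbounded, and to decide which limits count as solutions. Aronna and Rampazzo \cite{AR} proposed an answer that requires neither commuting vector fields nor bounds on the variation of $u$.

Fix $\bar x$ and the ordinary control $v$. We call $(u,x)$ a \emph{regular pair} if $u$ is absolutely continuous and $x$ is the corresponding Carath\'eodory solution on $[0,T]$.

\begin{definition}[{\cite[Definition 1.1]{AR}}]\label{def}
Let $u:[0,T]\to U$ be an everywhere defined integrable input.
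\begin{enumerate}
\item A map $x:[0,T]\to\R^d$ is a \emph{limit solution} for $u$ if, for each $\tau\in[0,T]$, some uniformly bounded sequence of regular pairs $(u^k,x^k)$ satisfies
$$|(u^k,x^k)(\tau)-(u,x)(\tau)|+\|(u^k,x^k)-(u,x)\|_1\to0.$$
\item It is \emph{simple} if one sequence serves for all $\tau$.
\item It is \emph{BV simple} if, moreover, the inputs of this sequence can be chosen with uniformly bounded variations.
\end{enumerate}
\end{definition}

To work with such a definition one wants a representation formula, that is, a space of generalized controls and a rule assigning an output to each of them. Formulas are available in the following situations.
\begin{itemize}
\item[(i)] If the $g_\alpha$ are complete and commute, the limit solution is unique and is obtained by a change of coordinates; see \cite{BR91} and \cite[Section 3]{AR}.
\item[(ii)] The BV simple limit solutions are exactly the single-valued versions of the graph completion solutions of \cite{BR88}. This is \cite[Theorem 4.2]{AR}. Motta and Sartori \cite{MS1} extended it to a class of approximating sequences whose variations are bounded on each $[0,t]$ with $t<T$.
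\end{itemize}
As observed in \cite{MS1,MS2}, no explicit formula is known in general. Looping controls \cite{BR94} and rough paths \cite{Lyo} are natural sources of generalized controls, and their relation to limit solutions is raised in \cite[Section 6]{AR}.

The purpose of this paper is to show that the representation theorem in (ii) cannot be extended to either of the two larger classes, whatever standard Borel space of generalized controls one uses, as long as the output depends on the control in a Borel way. We do this by locating the two classes in the projective hierarchy.
\begin{itemize}
\item[a)] \emph{(Upper bounds)} For a continuous input, the continuous BV simple limit solutions form an $F_\sigma$ set, the continuous limit solutions a coanalytic set, and the continuous simple limit solutions a $\PCA$ set (Theorem \ref{upper}).
\item[b)] \emph{(Universality)} The last two bounds are attained. A single explicit system with $m=2$ and no ordinary control realizes every coanalytic and every $\PCA$ subset of $[0,1]$, through the choice of the initial state. The input is $u\equiv0$ and the solutions involved are polynomials of degree at most two (Theorem \ref{main}).
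\item[c)] \emph{(Consequences)} For suitable initial states of this system, the simple limit solutions and the continuous limit solutions have no Borel parametrization (Corollary \ref{norep}). The points of a segment that are reachable by simple limit solutions can form any $\PCA$ set, so ZFC does not decide whether they always form a measurable subset of the segment (Corollary \ref{indep}).
\end{itemize}

Several ideas come from earlier work. Becker \cite{Bec} discovered that pointwise limits of subsequences of a sequence of continuous functions give rise to arbitrary $\PCA$ sets; see also \cite{BKL}. Proposition \ref{robust} is a version of this phenomenon that survives perturbations on sets of small measure. We need such a version because our system monitors its trajectories through integrals. The use of small fast loops to move along Lie brackets is classical \cite{SL,BR94}, and their use to magnify a very small coordinate appears in \cite[Example 1]{MS2}. Storing infinitely many data in a few real parameters is the principle behind the universal differential equations of \cite{Bos,BP}. Descriptive set theory was applied to Cauchy problems in \cite{AM}. We do not rely on the results of these papers, and prove what we need directly. We know of no earlier lower bound on the complexity of limit solutions.

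Section \ref{secex} presents the system and states the results, including Theorem \ref{real}, which allows us to prescribe the approximating trajectories. Sections \ref{secsimple} and \ref{seclimit} deduce the two parts of Theorem \ref{main} from it. Theorems \ref{real} and \ref{upper} are proved in Section \ref{secproofs}. Section \ref{secopen} lists some open issues.

\subsection{Some notation}

We write $\N=\{1,2,\dots\}$ and use $\meas$ for Lebesgue measure. Spaces of continuous functions carry the uniform norm. If $\alpha$ is a finite or infinite sequence, $\alpha|j$ is the string of its first $j$ terms.

A subset of a Polish space $X$ is \emph{analytic} if it is the projection of a Borel subset of $X\times X'$ for some Polish space $X'$. It is \emph{coanalytic}, or $\CA$, if its complement is analytic. It is $\PCA$ if it is the projection of a coanalytic set. We use the following standard facts \cite[Sections 14, 32, 37]{Kec}.
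\begin{itemize}
\item These classes are stable under Borel preimages. The image of a standard Borel space under a Borel map is analytic.
\item An analytic subset of $X$ is the projection of a closed subset of $X\times\N^\N$, and of a $G_\delta$ subset of $X\times\{0,1\}^\N$.
\item A $\PCA$ subset of $X$ is the projection of a coanalytic subset of $X\times\{0,1\}^\N$.
\item The interval $[0,1]$ contains coanalytic sets that are not analytic, and $\PCA$ sets that are neither analytic nor coanalytic.
\end{itemize}

\subsection{Structural hypotheses}\label{hyp}

For a general system we assume that $u$ and $v$ take values in compact sets and that the $g_\alpha$ are of class $C^1$. The drift $f$ is measurable in $t$, continuous in $(x,u,v)$, locally Lipschitz in $(x,u)$ uniformly in $(t,v)$, and bounded on bounded sets.

In \cite{AR} one also requires linear growth of $f$ and the $g_\alpha$, and an approximation property of $U$ which holds for convex sets. Our example depends on a function $\kappa$, and all statements and proofs hold for both choices
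$$\kappa(a)=a\qquad\text{and}\qquad\kappa(a)=\tanh a .$$
The first gives a polynomial system. The second gives a real analytic system satisfying all the structural hypotheses of \cite{AR}.

\section{A universal system}\label{secex}

\subsection{The example}

Let $T=4$, $m=2$ and $U=[-1,1]^2$. The state is
$$x=(r,y,Y_1,Y_2,\xi_0,\xi_1,\xi_2,P_1,P_2,H_1,H_2,\zeta,\theta)\in\R^{11}\times\R^{13}\times\R^3 .$$
Set
$$q_1=16,\quad q_{j+1}=2^{q_j},\qquad \omega_0=\sum_{j\ge1}\frac1{q_j},\qquad \omega_i=\kappa(\theta_i)\quad(i=1,2,3).$$
Let $\Gamma:\R\to\R^{13}$ be the curve with components
\begin{gather*}
e^{-s},\quad e^s,\quad e^s\cos2\pi s,\quad e^s\sin2\pi s,\quad e^s\cos2\pi\omega_0s,\quad e^s\sin2\pi\omega_0s,\\
1,\quad\cos2\pi\omega_is,\quad\sin2\pi\omega_is\qquad(i=1,2,3).
\end{gather*}
Then $\Gamma(s)=e^{sB}\Gamma(0)$, where $\Gamma(0)$ does not depend on $\theta$ and $B$ is a block diagonal matrix with entries affine in $\omega_1,\omega_2,\omega_3$. For $s\in\R$ and $z\in\R^3$ put
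\begin{equation}\label{D}
D(s,z)=e^{-s}+e^s\big(\sin^2\pi s+\sin^2\pi\omega_0s\big)+\sum_{i=1}^3\big(z_i\cos\pi\omega_is-\sin\pi\omega_is\big)^2 .
\end{equation}
The double angle formulas give a polynomial map $\ell:\R^3\to\R^{13}$, independent of $\theta$, such that
\begin{equation}\label{ell}
\langle\ell(z),\Gamma(s)\rangle=z_3^4-D(s,z).
\end{equation}
Define the following functions of $(t,x)$:
\begin{gather*}
b=\kappa(\xi_1),\qquad c=\kappa(\xi_2)^2,\\
h=\kappa\big(\langle\ell(t,y,P_1),\zeta\rangle\big),\qquad G=\kappa\big(\langle\ell(t,0,P_1),\zeta\rangle\big),\\
F=c^2\big[(t-2)P_1^4+P_1^2-tP_2\big]-\big[H_2-2cH_1+tc^2\big].
\end{gather*}
With the abbreviation $\dot w_j=\kappa(\xi_0)^j\,\dot u_2$ for $j=1,\dots,6$, the system is
\begin{equation}\label{S}\tag{S}
\left\{
\begin{aligned}
&\dot\xi_0=\dot u_1,\qquad\dot\xi_1=\dot w_1,\qquad\dot\xi_2=\dot w_2,\qquad\dot\theta=0,\\
&\dot P_1=b,\qquad\dot P_2=b^2,\\
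&\dot\zeta=c\,\Gamma(0)+\dot w_3B\zeta+\dot w_4\zeta,\\
&\dot y=G+y\dot w_5,\\
&\dot H_1=h,\qquad\dot H_2=h^2,\\
&\dot r=\kappa(F)+r\dot w_6,\\
&\dot Y_1=y-2,\qquad\dot Y_2=\kappa\big(t(y-2)-2Y_1\big)^2 .
\end{aligned}\right.
\end{equation}
It has the form \eqref{E}. The initial state $\bar x_\theta$ has $r=-3$, $y=2$, last three coordinates $\theta\in\R^3$, and all other coordinates zero.

For an absolutely continuous input the lines of \eqref{S} can be integrated one after the other. With
\begin{equation}\label{w}
w_j(t)=\int_0^t\kappa\big(u_1-u_1(0)\big)^j\,\dot u_2\,d\tau
\end{equation}
one finds $\xi_1=w_1$, $\xi_2=w_2$ and
\begin{align}
\zeta(t)&=\int_0^tc(\tau)\,e^{w_4(t)-w_4(\tau)}\,\Gamma\big(w_3(t)-w_3(\tau)\big)\,d\tau,\label{zeta}\\
y(t)&=e^{w_5(t)}\Big(2+\int_0^te^{-w_5}G\,d\tau\Big),\label{y}\\
r(t)&=e^{w_6(t)}\Big(-3+\int_0^te^{-w_6}\kappa(F)\,d\tau\Big).\label{r}
\end{align}
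In particular, Carath\'eodory solutions exist on all of $[0,4]$ for both choices of $\kappa$.

For $\lambda\in[0,1]$ let $x_\lambda:[0,4]\to\R^{27}$ be the curve starting at $\bar x_\theta$ along which
$$r=t-3,\qquad y=2+\lambda t,\qquad Y_1=\tfrac12\lambda t^2,$$
and all other coordinates are constant. The endpoints $x_\lambda(4)$ fill a segment, which $\lambda$ parametrizes affinely.

\subsection{Upper bounds and universality}

\begin{theorem}\label{upper}
Consider any system as in Subsection \ref{hyp}. Fix $\bar x$, $v$ and a continuous input $u$. In $C([0,T];\R^d)$:
\begin{itemize}
\item[(i)] the BV simple limit solutions for $u$ form an $F_\sigma$ set;
\item[(ii)] the limit solutions for $u$ form a $\CA$ set;
\item[(iii)] the simple limit solutions for $u$ form a $\PCA$ set.
\end{itemize}
Moreover, for fixed $\bar x$ and $v$, the endpoints $x(T)$ of all simple limit solutions, for all inputs, form a $\PCA$ subset of $\R^d$.
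\end{theorem}

The main result is that the $\CA$ and $\PCA$ bounds cannot be lowered.

\begin{theorem}\label{main}
Consider system \eqref{S}, and let $A\subset[0,1]$.
\begin{itemize}
\item[(i)] If $A$ is $\PCA$, there is an initial state $\bar x_\theta$ such that:
\begin{itemize}
\item[(a)] every $x_\lambda$ is a limit solution for $u\equiv0$;
\item[(b)] if $\lambda\in A$, then $x_\lambda$ is a simple limit solution for $u\equiv0$;
\item[(c)] if $\lambda\notin A$, then no simple limit solution, for any input, ends at $x_\lambda(4)$.
\end{itemize}
\item[(ii)] If $A$ is $\CA$, there is an initial state $\bar x_\theta$ such that $x_\lambda$ is a limit solution for $u\equiv0$ when $\lambda\in A$, and is not a limit solution for any input when $\lambda\notin A$.
\end{itemize}
\end{theorem}

The map $\lambda\mapsto x_\lambda$ is continuous. Hence, as $\theta$ varies, the sets of parameters of simple limit solutions for $u\equiv0$ are exactly the $\PCA$ subsets of $[0,1]$, and those of limit solutions are exactly the $\CA$ subsets.

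\begin{remark}
Two inputs are necessary. Under the hypotheses of \cite{AR}, a system with $m=1$ has exactly one limit solution for each control \cite[Theorem 3.1]{AR}.

All approximating inputs constructed below vanish at $t=0$, so Theorem \ref{main} is unaffected if one requires $u^k(0)=u(0)$, as in \cite{MS1,MS2}. Since \eqref{S} has no ordinary control, the theorem also applies to the extended limit solutions of \cite{MS2}.
\end{remark}

\begin{remark}
In \cite[Example 2.1]{AR}, non-simple limit solutions arise from inputs that are not pointwise limits of continuous functions. Taking $A=\emptyset$ in (i), we obtain polynomial limit solutions for the zero input that are not simple. Their endpoints cannot even be reached by simple limit solutions. Thus an endpoint constraint can produce an infimum gap, in the sense studied in \cite{AMR}, between these two classes.
\end{remark}

\subsection{Nonexistence of representation formulas}

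\begin{definition}
A \emph{Borel parametrization} of a family $\mathcal X$ of maps $[0,T]\to\R^d$ is a surjection $\gamma\mapsto x_{[\gamma]}$ from a standard Borel space onto $\mathcal X$ such that $\gamma\mapsto x_{[\gamma]}(t)$ is Borel for each $t$.
\end{definition}

This asks very little of a representation formula. The space of generalized controls may depend on the system and on the initial state, and neither injectivity nor continuity is required.

\begin{corollary}\label{norep}
For system \eqref{S} the following hold.
\begin{itemize}
\item[(i)] For some initial state, no family of simple limit solutions that contains the polynomial simple limit solutions for $u\equiv0$ has a Borel parametrization.
\item[(ii)] For some initial state, no family of continuous limit solutions that contains the polynomial limit solutions for $u\equiv0$ has a Borel parametrization.
\end{itemize}
\end{corollary}

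\begin{proof}
Apply the two parts of Theorem \ref{main} to a coanalytic set $A$ that is not analytic. In case (i), a Borel parametrization would make the set of endpoints analytic. Its preimage under $\lambda\mapsto x_\lambda(4)$ is $A$, a contradiction.

In case (ii), a Borel parametrization is a Borel map into $C([0,4];\R^{27})$, because the evaluations generate the Borel sets of this space. Its image is then analytic, while the preimage of this image under $\lambda\mapsto x_\lambda$ is $A$.
\end{proof}

\begin{corollary}\label{indep}
If ZFC is consistent, it neither proves nor refutes the following statement about \eqref{S}: for every $\theta$, the set of $\lambda\in[0,1]$ such that some simple limit solution joins $\bar x_\theta$ to $x_\lambda(4)$ is Lebesgue measurable.
\end{corollary}

\begin{proof}
By Theorems \ref{upper} and \ref{main}(i), the statement is equivalent to the measurability of all $\PCA$ subsets of $[0,1]$. This fails in G\"odel's constructible universe \cite[Chapter 25]{Jec}. It holds under Martin's axiom together with the negation of the continuum hypothesis \cite{MaSo}.
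\end{proof}

\subsection{Prescribing the approximating trajectories}

We call \emph{profile} a continuous piecewise affine function $\bar y:[0,4]\to\R$ with $\bar y(0)=2$ that has finitely many zeros, all in $]1,2[$, and changes sign at each of them. Components of a trajectory $x^k$, and functions evaluated along it, carry the superscript $k$.

\begin{theorem}\label{real}
Let $(\bar y_n)$ be any sequence of profiles, and let $\eps_n\in\,]0,1/2[$ tend to zero. There is $\theta\in\R^3$ such that system \eqref{S} with initial state $\bar x_\theta$ has the following properties.
\begin{itemize}
\item[(A)] There are regular pairs $(u^n,x^n)$ with $u^n(0)=0$ such that $u^n$, $y^n-\bar y_n$, $r^n-(t-3)$ and all the components $\xi_i^n$, $P_i^n$, $H_i^n$, $\zeta^n$ tend to zero uniformly.
\item[(B)] Let $(x^k)$ be a uniformly bounded sequence of Carath\'eodory solutions. Suppose that, for some $\bar t\in[0,4]$, one has $P_2^k(\bar t)\to0$ and $r^k(\bar t)>0$ for large $k$. Then there are indices $n_k\to\infty$ such that, for large $k$,
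\begin{gather}
\meas\big\{t\in[1,2]:|y^k(t)-\bar y_{n_k}(t)|>\eps_{n_k}\big\}<\eps_{n_k},\label{B1}\\
G^k(t)\le0\quad\text{for all }t\in[1,2]\text{ with }|\bar y_{n_k}(t)|>\eps_{n_k}.\label{B2}
\end{gather}
\end{itemize}
\end{theorem}

The proof is postponed to Section \ref{secproofs}, but the mechanism is easy to describe. Small loops of $u$ make $w_1,\dots,w_6$ act as free controls. By \eqref{r}, the size of $r$ can then be changed at will, while $r$ can become positive only if $F>0$ at some instant. Thus a strict inequality, however small its margin, leaves a trace in the limit. The inequality $F>0$ forces $P_1$ to be nearly linear and $h$ to be positive most of the time. By \eqref{ell} and \eqref{zeta}, the latter confines $(t,y,P_1)$ to a thin neighborhood of a set stored in $\theta$. The slope of $P_1$ then selects one profile.

\begin{remark}\label{use}
We shall use (A) as follows. Suppose that $n_k\to\infty$ and that the profiles $\bar y_{n_k}$ are uniformly bounded and converge in $L^1$ to $2+\lambda t$. The last line of \eqref{S} gives $Y_1^{n_k}\to\lambda t^2/2$ and $Y_2^{n_k}\to0$ uniformly. So the pairs $(u^{n_k},x^{n_k})$ of (A) are uniformly bounded. They converge to $(0,x_\lambda)$ in $L^1$, and at every $\tau$ such that $\bar y_{n_k}(\tau)\to2+\lambda\tau$.
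\end{remark}

\section{The case of simple limit solutions}\label{secsimple}

\subsection{Pointwise convergence under small perturbations}

\begin{proposition}\label{robust}
Let $A\subset[0,1]$ be $\PCA$, and let $I=[1,3/2]$. There exist numbers $\lambda_n\in[0,1]$, numbers $\eps_n\in\,]0,1/2[$ tending to zero, and continuous piecewise affine functions $\varphi_n:\R\to[-1,1]$ vanishing outside $I$, with the following properties.
\begin{itemize}
\item[(a)] $\meas\{\varphi_n\ne0\}\to0$.
\item[(b)] For each $\lambda\in[0,1]$ there are $n_k\to\infty$ with $\lambda_{n_k}\to\lambda$. If $\lambda\in A$, they can be chosen so that $\varphi_{n_k}\to0$ pointwise.
\item[(c)] Suppose that $n_k\to\infty$ and $\lambda_{n_k}\to\lambda\notin A$. If $\psi_k\in C(I;\R)$ and
$$\meas\{t\in I:|\psi_k(t)-\varphi_{n_k}(t)|>\eps_{n_k}\}<\eps_{n_k}$$
for large $k$, then $(\psi_k)$ fails to converge at some point of $I$.
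\end{itemize}
\end{proposition}

\begin{proof}
\emph{Step 1: a normal form for $A$.}
For $\alpha\in\{0,1\}^\N$ put $\Lambda(\alpha)=\sum_{j\ge1}\alpha_{2j}2^{-j}$. This is a continuous map onto $[0,1]$. Write $A$ as the projection of a coanalytic set $A'\subset[0,1]\times\{0,1\}^\N$. Then
$$\mathcal C=\big\{\alpha:\big(\Lambda(\alpha),(\alpha_{2j-1})_j\big)\in A'\big\}$$
is coanalytic and $\Lambda(\mathcal C)=A$. The complement of $\mathcal C$ is the projection of a closed set $\mathcal F\subset\{0,1\}^\N\times\N^\N$.

Let $s\in\N^j$, and let $\sigma$ be a finite or infinite binary sequence of length at least $j$. We say that $s$ is \emph{compatible} with $\sigma$ if some $(\alpha,\beta)\in\mathcal F$ has $\alpha|j=\sigma|j$ and $\beta|j=s$. Since $\mathcal F$ is closed, $(\alpha,\beta)\in\mathcal F$ as soon as $\beta|j$ is compatible with $\alpha$ for infinitely many $j$.

List the finite binary strings without repetition as $\sigma_1,\sigma_2,\dots$. Put $\lambda_n=\Lambda(\sigma_n000\dots)$.

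\emph{Step 2: a tree of intervals.}
We construct finite families $\mathcal J_0,\mathcal J_1,\dots$ of nondegenerate closed intervals. Each interval $J$ receives a label $s(J)$, which is a finite string of positive integers. It also receives a nowhere dense compact set $K_J$ of positive measure, contained in its interior. We start from $\mathcal J_0=\{I\}$, with the empty label.

At stage $n\ge1$, for every $J\in\mathcal J_0\cup\dots\cup\mathcal J_{n-1}$ and every $i\in\{1,\dots,n\}$, we choose finitely many intervals, called \emph{children} of $J$, and label them by $s(J)$ followed by $i$. All these new intervals form $\mathcal J_n$. We require that:
\begin{itemize}
\item the children of $J$, from all stages so far, are pairwise disjoint and lie in $J\setminus K_J$;
\item for each such $J$ and $i$, every point of $K_J$ is within $1/n$ of one of the children just chosen for $J$ and $i$;
\item the intervals of $\mathcal J_n$ have total length at most $1/n$.
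\end{itemize}
This is possible. Indeed, after removing $K_J$ and finitely many earlier children from the interior of $J$, one is left with an open set whose closure contains $K_J$.

Two distinct intervals of the construction meet only if one descends from the other. In particular, the intervals of each $\mathcal J_n$ are pairwise disjoint.

For each $J$ choose a continuous piecewise affine $\chi_J:\R\to[0,1]$ that equals $1$ on $K_J$ and vanishes outside $J$. Writing $|s|$ for the length of $s$, set
$$\varphi_n=\sum_{\substack{J\in\mathcal J_n\\ s(J)\text{ compatible with }\sigma_n}}(-1)^{|s(J)|}\chi_J,\qquad
\eps_n=\min\Big\{\frac1{3n},\ \min_{J\in\mathcal J_n}\meas K_J\Big\}.$$
Property (a) is clear.

\emph{Step 3: proof of (b).}
Choose $\alpha$ with $\Lambda(\alpha)=\lambda$, taking $\alpha\in\mathcal C$ if $\lambda\in A$. Define $n_k$ by $\sigma_{n_k}=\alpha|k$. Then $n_k\to\infty$ and $\lambda_{n_k}\to\lambda$.

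Suppose that $\varphi_{n_k}(t)\neq0$ for infinitely many $k$. Then $t$ lies in infinitely many intervals whose labels are compatible with $\alpha$. These intervals belong to a single line of descent, so their labels are arbitrarily long initial segments of one $\beta\in\N^\N$. Hence $(\alpha,\beta)\in\mathcal F$, which is impossible if $\alpha\in\mathcal C$.

\emph{Step 4: proof of (c).}
The lengths of the strings $\sigma_{n_k}$ tend to infinity. Passing to a subsequence, we may assume that they converge term by term to some $\alpha$. Then $\Lambda(\alpha)=\lambda\notin A$, so $(\alpha,\beta)\in\mathcal F$ for some $\beta$.

We construct indices $k_1<k_2<\dots$, intervals $J_j$ of the tree with $s(J_j)=\beta|j$, and nested closed intervals $L_j$ whose interiors meet $K_{J_j}$, such that
\begin{equation}\label{osc}
(-1)^j\psi_{k_j}>\tfrac12\quad\text{on }L_j\qquad(j\ge1).
\end{equation}
Start with $J_0=L_0=I$ and $k_0=0$. Suppose that step $j$ is complete. By Step 2, for all large $k$ the family $\mathcal J_{n_k}$ contains a child of $J_j$ that has label $\beta|(j+1)$ and lies in the interior of $L_j$. For large $k$ this label is also compatible with $\sigma_{n_k}$. Fix such a $k=k_{j+1}>k_j$, for which the assumption in (c) holds, and call the child $J_{j+1}$.

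We have $\varphi_{n_k}=(-1)^{j+1}$ on $K_{J_{j+1}}$, and this set has measure at least $\eps_{n_k}$. It therefore contains a point at which $(-1)^{j+1}\psi_k\ge1-\eps_{n_k}>1/2$. Take for $L_{j+1}$ a sufficiently small closed interval centered at that point.

By \eqref{osc}, the sequence $(\psi_k)$ diverges at every point of the nonempty set $\bigcap_jL_j$.
\end{proof}

\subsection{Proof of Theorem \ref{main}(i)}

Take $\lambda_n,\eps_n,\varphi_n$ from Proposition \ref{robust}. The functions
$$\bar y_{2n}(t)=2+\lambda_nt+\varphi_n(t),\qquad\bar y_{2n-1}(t)=2+\lambda_nt+\varphi_n\big(t-\tfrac12\big)$$
are positive and uniformly bounded profiles. Assign the tolerance $\eps_n$ to both, and let $\theta$ be given by Theorem \ref{real}.

Let $\lambda\in[0,1]$, and take $n_k$ from Proposition \ref{robust}(b). Both $\bar y_{2n_k}$ and $\bar y_{2n_k-1}$ converge in $L^1$ to $2+\lambda t$. The former converge to it at each $\tau\ge3/2$, and the latter at each $\tau\le3/2$. By Remark \ref{use}, this proves (a). If $\lambda\in A$, the profiles $\bar y_{2n_k}$ converge to $2+\lambda t$ at every point, which proves (b).

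To prove (c), let $x$ be a simple limit solution, for some input, with $x(4)=x_\lambda(4)$. We show that $\lambda\in A$. Let $(x^k)$ be a uniformly bounded sequence of Carath\'eodory solutions converging pointwise to $x$. By dominated convergence, the components of $x$ satisfy
$$Y_1(t)=\int_0^t(y-2)\,d\tau,\qquad 0=Y_2(4)=\int_0^4\kappa\big(t(y-2)-2Y_1\big)^2dt .$$
Thus $t\dot Y_1=2Y_1$ almost everywhere, and $Y_1/t^2$ is constant on $]0,4]$. Since $Y_1(4)=8\lambda$, we get $y=2+\lambda t$ almost everywhere.

We also have $r^k(4)\to1$ and $P_2^k(4)\to0$, so Theorem \ref{real}(B) applies. After passing to a subsequence, the indices it provides all have the same parity. Suppose that they are even, and write them as $2n_k$; the odd case differs only by a translation of $1/2$ in time. Put
$$\psi_k(t)=y^k(t)-2-\lambda_{n_k}t .$$
By \eqref{B1} and Proposition \ref{robust}(a), $\psi_k\to0$ in measure on $[1,2]$. Since $y^k\to2+\lambda t$ almost everywhere, it follows that $\lambda_{n_k}\to\lambda$. Hence $(\psi_k)$ converges at every point. By \eqref{B1} and Proposition \ref{robust}(c), $\lambda\in A$. \qed

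\section{The case of general limit solutions}\label{seclimit}

Here we prove Theorem \ref{main}(ii). The argument uses the fact that, in Definition \ref{def}, the bound on the approximating sequence may depend on $\tau$.

\subsection{The profiles}

Let $A\subset[0,1]$ be coanalytic, and let $N\subset[5/4,3/2]$ be a Cantor set of measure zero. Then $[0,1]\setminus A$ is the projection of a $G_\delta$ set $W\subset[0,1]\times N$. The complement of $W$ in $[0,1]\times[0,4]$ is the union of an increasing sequence of nonempty compact sets $K_R$, $R\in\N$. Therefore
\begin{equation}\label{normal}
\lambda\in A\iff\text{for every }\tau\in[0,4]\text{ there is }R\text{ with }(\lambda,\tau)\in K_R .
\end{equation}

Enumerate as $(\lambda_n,R_n,\eps_n)$ all triples $(i/j,\,R,\,1/j)$, where $i,j,R$ are integers with $j\ge20$, $0\le i\le j$ and $1\le R\le j$. Then $\eps_n\to0$. Set
\begin{gather*}
N_n=\big\{\tau\in N:\dist\big((\lambda_n,\tau),K_{R_n}\big)\ge4\eps_n\big\},\\
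O_n=\{t:\dist(t,N_n)<2\eps_n\},\qquad O_n'=\,]2-4\eps_n,2-\eps_n[ .
\end{gather*}
The sets $O_n$ and $O_n'$ are disjoint subsets of $]1,2[$, and their measures tend to zero. The set $O_n$, which may be empty, has finitely many components, each of length at least $4\eps_n$.

Define a continuous function $\bar y_n$ as follows.
\begin{itemize}
\item Outside $O_n\cup O_n'$, let $\bar y_n(t)=2+\lambda_nt$.
\item For each component $]t_1,t_2[$ of $O_n$, let $\bar y_n=-1$ on $[t_1+\eps_n,t_2-\eps_n]$.
\item On $[2-3\eps_n,2-2\eps_n]$, let $\bar y_n=R_n$.
\item On the remaining intervals, let $\bar y_n$ be affine.
\end{itemize}
Each $\bar y_n$ is a profile, and
\begin{equation}\label{neg}
\bar y_n=-1\quad\text{on }[\tau-\eps_n,\tau]\qquad\text{for every }\tau\in N_n .
\end{equation}
Let $\theta$ be given by Theorem \ref{real} for these profiles and tolerances.

\subsection{Proof of Theorem \ref{main}(ii)}

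Let $\lambda\in A$ and $\tau\in[0,4]$. By \eqref{normal}, $(\lambda,\tau)\in K_R$ for some $R$. Choose $n_k\to\infty$ with $R_{n_k}=R$ and $|\lambda_{n_k}-\lambda|\le\eps_{n_k}$. The profiles $\bar y_{n_k}$ are uniformly bounded and converge in $L^1$ to $2+\lambda t$.

The point $(\lambda_{n_k},\tau)$ is within $\eps_{n_k}$ of $K_R$. Hence $\dist(\tau,N_{n_k})\ge3\eps_{n_k}$, and $\tau\notin O_{n_k}$. Also $\tau\notin O'_{n_k}$ for large $k$. So $\bar y_{n_k}(\tau)\to2+\lambda\tau$. By Remark \ref{use}, $x_\lambda$ is a limit solution for $u\equiv0$.

Now let $\lambda\notin A$, and choose $\tau\in N$ with $(\lambda,\tau)\in W$. Suppose that a uniformly bounded sequence $(x^k)$ of Carath\'eodory solutions converges to $x_\lambda$ in $L^1$ and at $\tau$. After passing to a subsequence, it also converges to $x_\lambda$ at some $\bar t\in\,]3,4[$. Theorem \ref{real}(B) then provides indices $n_k\to\infty$.

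By \eqref{B1}, for large $k$ we have $y^k\ge R_{n_k}-1$ at some point of $[2-3\eps_{n_k},2-2\eps_{n_k}]$. So the numbers $R_{n_k}$ are bounded by some $R\in\N$. Again by \eqref{B1}, $y^k-2-\lambda_{n_k}t\to0$ in measure on $[1,2]$, and so $\lambda_{n_k}\to\lambda$. The point $(\lambda,\tau)$ has positive distance from $K_R\supset K_{R_{n_k}}$. Consequently $\tau\in N_{n_k}$ for large $k$.

Fix a large $k$ and consider the interval $[\tau-\eps_{n_k},\tau]$. By \eqref{neg} and \eqref{B1}, $y^k$ is negative at one of its points. By \eqref{neg} and \eqref{B2}, $G^k\le0$ on all of it. Formula \eqref{y} now gives $y^k(\tau)<0$. This contradicts $y^k(\tau)\to2+\lambda\tau$. \qed

\section{Proofs of Theorems \ref{real} and \ref{upper}}\label{secproofs}

\subsection{Storing a set in three frequencies}

\begin{lemma}\label{code}
For every nonempty set $Z\subset\R^3$ there are $\omega_1,\omega_2,\omega_3\in[0,1[$ for which the function \eqref{D} has the following properties.
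\begin{itemize}
\item[(i)] $\inf_sD(s,z)=0$ for every $z\in Z$.
\item[(ii)] For every $R>0$ there are $C_R,\delta_R>0$ such that, whenever $|z|\le R$ and $D(s,z)<\delta_R$, some $z'\in Z$ satisfies $|z-z'|\le C_R\sqrt{D(s,z)}$.
\end{itemize}
\end{lemma}

\begin{proof}
In this proof $\|a\|$ is the distance from $a\in\R$ to the integers. Put $\rho_j=2q_j/q_{j+1}=2q_j2^{-q_j}$. Since $e<4$,
\begin{equation}\label{rho}
e^{q_j}\rho_j^2\to0 .
\end{equation}
Notice that $\sum_{l>j}1/q_l\le2/q_{j+1}$. Moreover, $\sum_{l\le j}1/q_l$ is an irreducible fraction with denominator $q_j$, because the $q_l$ are distinct powers of two.

Choose a sequence $(z^j)$ in $Z$ such that every point of $Z$ is the limit of a subsequence. Let $a_i^j\in[0,1[$ satisfy $\tan\pi a_i^j=z_i^j$. Choose $\beta_i^j\in[0,1[$ recursively so that $q_j\sum_{l\le j}\beta_i^l/q_l\equiv a_i^j$ modulo $1$, and put $\omega_i=\sum_l\beta_i^l/q_l\in[0,1/8]$. Then
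\begin{equation}\label{res}
\|q_j\omega_0\|\le\rho_j,\qquad\|q_j\omega_i-a_i^j\|\le\rho_j\quad(i=1,2,3).
\end{equation}
We shall also use the identity
\begin{equation}\label{tan}
z_i\cos\pi a_i^j-\sin\pi a_i^j=(z_i-z_i^j)\cos\pi a_i^j,
\end{equation}
and the fact that $a\mapsto|z_i\cos\pi a-\sin\pi a|$ has period $1$ and Lipschitz constant at most $\pi(1+|z_i|)$.

If $z^j\to z$ along a subsequence, then \eqref{rho}--\eqref{tan} give $D(q_j,z)\to0$ along it. This proves (i).

For (ii), let $\delta=D(s,z)<e^{-16}$. Then $e^{-s}\le\delta$, so an integer $k$ nearest to $s$ is at least $16$. From $|\sin\pi a|\ge2\|a\|$ we see that both $|s-k|$ and $\|\omega_0s\|$ are at most $\frac12\sqrt\delta\,e^{-s/2}$. Hence
\begin{equation}\label{small}
\|k\omega_0\|\le\sqrt\delta\,e^{-s/2}<2^{-k/2-1}.
\end{equation}
We claim that $k$ is one of the $q_j$. Otherwise $q_j<k<q_{j+1}$ for some $j$. If $k<2q_j$, then $q_j$ does not divide $k$, and
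$$\|k\omega_0\|\ge\frac1{q_j}-\frac{4q_j}{q_{j+1}}\ge\frac1{2q_j}\ge2^{-k/2-1}.$$
If $k\ge2q_j$, we use that $q_{j+1}$ does not divide $k$, and get
$$\|k\omega_0\|\ge\frac1{q_{j+1}}-\frac{2q_{j+1}}{q_{j+2}}\ge\frac1{2q_{j+1}}=2^{-q_j-1}\ge2^{-k/2-1}.$$
Both estimates contradict \eqref{small}, so $k=q_j$ for some $j$.

By \eqref{rho} and \eqref{res}, there is an absolute constant $C$ such that
$$\|\omega_is-a_i^j\|\le|s-q_j|+\rho_j\le Ce^{-s/2}\le C\sqrt\delta .$$
Since $|z_i\cos\pi\omega_is-\sin\pi\omega_is|\le\sqrt\delta$ and $|z|\le R$, we obtain
$$|z_i\cos\pi a_i^j-\sin\pi a_i^j|\le C'\sqrt\delta,\qquad C'=1+\pi(1+R)C .$$
Suppose that $C'\sqrt\delta\le1/2$. Then
$$1\le|\cos\pi a_i^j|+|\sin\pi a_i^j|\le(1+R)|\cos\pi a_i^j|+\tfrac12 ,$$
and \eqref{tan} gives $|z_i-z_i^j|\le2(1+R)C'\sqrt\delta$. This proves (ii), with $z'=z^j$.
\end{proof}

We can now choose the initial state in Theorem \ref{real}. Take numbers $p_n>0$ such that $p_n\le\eps_n/2<1/4$, $p_{n+1}\le p_n/4$, and
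\begin{equation}\label{modulus}
|t-t'|\le p_n\ \Longrightarrow\ |\bar y_n(t)-\bar y_n(t')|\le\eps_n/2 .
\end{equation}
Apply Lemma \ref{code} to
$$Z=\big\{(t,\bar y_n(t),p_nt):t\in[0,4],\ n\in\N\big\},$$
and set $\theta_i=\kappa^{-1}(\omega_i)$ for $i=1,2,3$.

\subsection{Proof of part (B) of Theorem \ref{real}}

We consider large $k$ and omit the superscript. The constants in the symbols $O(\cdot)$ may depend on the bound for the sequence, but not on $k$ or $t$.

Since $r(\bar t)>0$, formula \eqref{r} gives $t_*\in\,]0,\bar t]$ with $F(t_*)>0$. Put $\mu=P_1(t_*)/t_*$ and $c_*=c(t_*)\ge0$. By the equations for $P_1,P_2,H_1,H_2$,
\begin{equation}\label{F}
F(t_*)=c_*^2\Big[(t_*-2)t_*^4\mu^4-t_*\int_0^{t_*}(b-\mu)^2dt\Big]-\int_0^{t_*}(h-c_*)^2dt .
\end{equation}
Positivity of this quantity forces $c_*>0$, $t_*>2$ and $\mu\ne0$. As $(t_*-2)t_*^4\le512$, it also forces
$$t_*\int_0^{t_*}(b-\mu)^2dt<512\mu^4,\qquad\int_0^{t_*}(h-c_*)^2dt<512\,c_*^2\mu^4 .$$
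The inequalities of Cauchy--Schwarz and Chebyshev then yield
\begin{equation}\label{cheb}
\max_{t\in[0,2]}|P_1(t)-\mu t|\le23\mu^2,\qquad\meas\{t\in[1,2]:h(t)\le0\}<512\mu^4 .
\end{equation}
Moreover $\mu^2\le P_2(t_*)/t_*\le P_2(\bar t)$, so $\mu\to0$ as $k\to\infty$.

Suppose now that
\begin{equation}\label{pos}
t\in[1,2],\qquad a\in\{y(t),0\},\qquad\langle\ell(t,a,P_1(t)),\zeta(t)\rangle>0 .
\end{equation}
By \eqref{zeta}, $\zeta(t)$ is an integral of vectors $\Gamma(s)$ with nonnegative weights. So, by \eqref{ell}, there is $s$ with
$$D\big(s,(t,a,P_1(t))\big)<P_1(t)^4=O(\mu^4).$$
Lemma \ref{code}(ii) provides $n\in\N$ and $t'\in[0,4]$ such that
\begin{equation}\label{close}
|t-t'|+|a-\bar y_n(t')|+|P_1(t)-p_nt'|=O(\mu^2).
\end{equation}
Since $t\ge1$, it follows from \eqref{cheb} and \eqref{close} that
$$|p_n-\mu|\le p_n|t-t'|+|p_nt'-P_1(t)|+|P_1(t)-\mu t|=O(\mu^2).$$
For large $k$ this implies $\mu>0$ and $\mu/2\le p_n\le3\mu/2$. At most one index $n$ has this property, because $p_{n+1}\le p_n/4$. Thus $n$ does not depend on $(t,a)$, and we call it $n_k$. It is defined for all large $k$, because $h>0$ somewhere in $[1,2]$ by \eqref{cheb}. Since $\mu\to0$, we have $n_k\to\infty$.

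For large $k$ the left-hand side of \eqref{close} is at most $p_{n_k}$. By \eqref{modulus}, we conclude that \eqref{pos} implies
$$|a-\bar y_{n_k}(t)|\le\eps_{n_k}.$$
With $a=0$, this is \eqref{B2}. With $a=y(t)$, it shows that the set in \eqref{B1} is contained in $\{t\in[1,2]:h(t)\le0\}$. By \eqref{cheb}, its measure is less than $512\mu^4$, which is less than $p_{n_k}<\eps_{n_k}$ for large $k$. \qed

\subsection{Proof of part (A) of Theorem \ref{real}}

Let $\mathcal W$ be the space of continuous maps $w:[0,4]\to\R^6$ with $w(0)=0$. For $w\in\mathcal W$ we define a curve $X[w]$ starting at $\bar x_\theta$. We set $\xi_0=0$, $\xi_1=w_1$, $\xi_2=w_2$, and keep $\theta$ constant. The other components are obtained in the order of \eqref{S}, using \eqref{zeta}--\eqref{r} for $\zeta,y,r$ and ordinary integration for $P_i,H_i,Y_i$.

The map $w\mapsto X[w]$ is continuous for the uniform norms. If $w=w^u$ is obtained from an absolutely continuous input $u$ by \eqref{w}, then $X[w^u]$ agrees with the Carath\'eodory solution in all components except $\xi_0$, which for that solution equals $u_1-u_1(0)$.

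\begin{lemma}\label{loops}
For every $w\in\mathcal W$ and $\delta\in\,]0,1[$ there is a Lipschitz input $u$ with $u(0)=0$, $\|u\|_\infty\le\delta$ and $\|w^u-w\|_\infty\le\delta$.
\end{lemma}

\begin{proof}
Fix $0<a_1<\dots<a_6<\delta/2$. The vectors $e_i=(\kappa(a_i)^j)_{j=1}^6$ form a basis of $\R^6$, by Vandermonde's formula. Write $w=\sum_i\nu_ie_i$ with continuous coefficients $\nu_i$.

When $u$ runs along the closed polygon with successive vertices $(0,0)$, $(a_i,0)$, $(a_i,\Delta)$, $(0,\Delta)$, the map $w^u$ changes by $\Delta e_i$ and stays within $|\Delta|\,|e_i|$ of its starting value. Divide $[0,4]$ into equal subintervals. On each of them let $u$ run along six such polygons, the $i$-th with $\Delta$ equal to the increment of $\nu_i$ on that subinterval. Then $w^u=w$ at the division points. By uniform continuity, both estimates hold when the division is fine enough.
\end{proof}

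\begin{lemma}\label{cross}
Let $\rho,g\in C([0,4];\R)$. Assume that $\rho$ has finitely many zeros, all in $]0,4[$, and that for each zero $t_0$
$$g(t_0)(t-t_0)\rho(t)>0\qquad\text{for all }t\ne t_0\text{ near }t_0 .$$
Then $\rho$ is a uniform limit of functions $e^{\nu(t)}\big(\rho(0)+\int_0^te^{-\nu}g\,d\tau\big)$ with $\nu$ continuous and $\nu(0)=0$.
\end{lemma}

\begin{proof}
Near a zero $t_0$, the function $\int_{t_0}^tg\,d\tau$ has the same sign as $\rho$. Using a partition of unity, we can therefore approximate $\rho$ uniformly by $C^1$ functions $\tilde\rho$ with the same initial value and the same zeros, which equal $\int_{t_0}^tg\,d\tau$ near each zero $t_0$. The quotient $(\tilde\rho'-g)/\tilde\rho$ vanishes near these zeros, so it extends continuously to $[0,4]$. Let $\nu$ be its primitive with $\nu(0)=0$. Then $\tilde\rho'=g+\tilde\rho\,\nu'$, so $\tilde\rho$ has the stated form.
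\end{proof}

Fix $n$, and write $\bar y=\bar y_n$ and $p=p_n$. We construct $w\in\mathcal W$ such that, along $X[w]$, the functions $y-\bar y$, $r-(t-3)$, $\xi_i$, $P_i$, $H_i$ and $\zeta$ are bounded by an absolute constant times $p$. Since $p_n\to0$, part (A) then follows from Lemma \ref{loops} and the continuity of $X$. Put $\eta=p^4$.

\emph{Step 1: choice of $w_1$.}
Take a continuous function $b$ with
$$b(0)=0,\qquad0\le b\le2p,\qquad b=p\text{ on }[\eta,4],\qquad\int_0^\eta b\,dt=p\eta,$$
and set $w_1=\kappa^{-1}(b)$. Then $P_1(t)=pt$ for $t\ge\eta$. Hence the point $z(t)=(t,\bar y(t),P_1(t))$ belongs to $Z$ for $t\ge\eta$.

\emph{Step 2: choice of $w_3$.}
By Lemma \ref{code}(i), for each $t\in[\eta,4]$ there is $s$ with $D(s,z(t))<P_1(t)^4$. The same $s$ works at nearby times, so $s$ can be taken to be a step function of $t\in[\eta,4]$. On the other hand, $D(0,z(t))\ge1>P_1(t)^4$ for all $t$.

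Extend the step function by zero to $[0,\eta[$ and modify it on a set of measure less than $\eta$. In this way we obtain a continuous $w_3$, vanishing on $[0,\eta]$, such that the continuous function
$$Q(t)=P_1(t)^4-D\big(w_3(t),z(t)\big)$$
has the following properties:
\begin{itemize}
\item $Q<0$ on $[0,\eta]$, and $\meas\{Q\le0\}<2\eta$;
\item at each zero of $\bar y$, one has $Q>0$ if $\bar y$ increases there, and $Q<0$ if $\bar y$ decreases there.
\end{itemize}
Choose $\delta>0$ with $\meas\{Q<\delta\}<2\eta$.

\emph{Step 3: choice of $w_4$ and a first choice of $w_2$.}
Put $M=1/\max\{|Q|,\delta\}$ and $w_4=\log(M/M(0))$. Let $\chi\ge0$ be continuous, with support in $]0,\eta[$ and integral $1$. For a small $\gamma>0$ let
$$c=\gamma M\chi,\qquad w_2=\kappa^{-1}(\sqrt c).$$
Since $w_3=0$ on the support of $\chi$, formula \eqref{zeta} becomes
$$\zeta(t)=\gamma M(t)\,\Gamma(w_3(t))\int_0^t\chi\,d\tau .$$
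Fix $\gamma<p^2$ so small that $c<p^2$ and $|\zeta|<p$ on $[0,4]$. Put $c_*=\kappa(\gamma)\in\,]0,p^2[$. By \eqref{ell},
$$\bar h(t):=\kappa\big(\langle\ell(z(t)),\zeta(t)\rangle\big)=\kappa\Big(\gamma M(t)Q(t)\int_0^t\chi\,d\tau\Big).$$
Thus $|\bar h|\le c_*$ everywhere, and $\bar h=c_*$ wherever $Q\ge\delta$. It follows that
\begin{equation}\label{margin}
c_*^2\Big[81p^4-3\int_0^3(b-p)^2dt\Big]-\int_0^3(\bar h-c_*)^2dt\ \ge\ c_*^2\big(81p^4-3\eta p^2-8\eta\big)>0 .
\end{equation}

\emph{Step 4: choice of $w_5$.}
The function $G$ is determined by $w_1,\dots,w_4$. At each zero of $\bar y$ it coincides with $\bar h$, and so it has the sign of $Q$. By Step 2, Lemma \ref{cross} applies with $\rho=\bar y$ and $g=G$. We can therefore choose $w_5$ so that the function $y$ in \eqref{y} is uniformly as close to $\bar y$ as we wish. Then $h$ is uniformly close to $\bar h$. We fix $w_5$ so that $|y-\bar y|<p$, $|h|<2c_*$, and the left-hand side of \eqref{margin} stays positive with $h$ in place of $\bar h$.

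\emph{Step 5: final choice of $w_2$, and choice of $w_6$.}
Add to $c$ a narrow tent function of height $c_*$ centered at $t=3$, and redefine $w_2=\kappa^{-1}(\sqrt c)$. We still have $c<p^2$. By \eqref{zeta} and \eqref{y}, the resulting changes in $\zeta$, $G$, $y$ and $h$ tend to zero uniformly with the width of the tent. For a sufficiently narrow tent, the inequality $|\zeta|<p$ and the three strict inequalities of Step 4 persist.

Now $c(3)=c_*$ and $P_1(3)=3p$. Identity \eqref{F}, with $t_*=3$ and $\mu=p$, therefore gives $F(3)>0$. The function $F$ does not depend on $w_6$. So Lemma \ref{cross}, with $\rho=t-3$ and $g=\kappa(F)$, provides $w_6$ such that $|r-(t-3)|<p$.

The bounds for $\xi_1,\xi_2,P_i,H_i$ follow from $0\le b\le2p<1/2$, $c<p^2$ and $|h|<2p^2$. This completes the proof of Theorem \ref{real}. \qed

\subsection{Proof of Theorem \ref{upper}}

We may assume that regular pairs exist.

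(i) For $L\in\N$ let $\mathcal R_L$ be the set of regular pairs $(u',x')$ such that $\|x'\|_\infty\le L$ and $u'$ has variation at most $L$. These pairs are uniformly bounded and, by \eqref{E}, have uniformly bounded variations. Their closure $\mathcal K_L$ for pointwise convergence is therefore compact. It consists of functions of bounded variation, which are of the first Baire class.

We use a theorem of Bourgain, Fremlin and Talagrand \cite{BFT}: in a pointwise compact set of real functions of the first Baire class on a Polish space, every point in the closure of a subset is the limit of a sequence from that subset. Here the Polish space is $[0,T]\times\{1,\dots,m+d\}$. Together with dominated convergence, the theorem shows that $x$ is a BV simple limit solution for $u$ if and only if $(u,x)\in\mathcal K_L$ for some $L$. For each $L$, this condition defines a closed subset of $C([0,T];\R^d)$.

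(ii) Choose a sequence $(\pi_i)$ of regular pairs that is dense, for the uniform norm, among all regular pairs. In parts (1) and (2) of Definition \ref{def} the approximations may be taken from this sequence. Hence a continuous $x$ is a limit solution for $u$ if and only if, for every $\tau\in[0,T]$,
$$\exists R\ \forall j\ \exists i:\quad\|\pi_i\|_\infty\le R,\quad|\pi_i(\tau)-(u,x)(\tau)|+\|\pi_i-(u,x)\|_1<\frac1j ,$$
where $R,j,i$ range over $\N$. The displayed condition is Borel in $(x,\tau)$. So the continuous maps that are not limit solutions form an analytic set.

(iii) A continuous $x$ is a simple limit solution for $u$ if and only if there is $(i_k)\in\N^\N$ such that
$$\sup_k\|\pi_{i_k}\|_\infty<\infty\qquad\text{and}\qquad\pi_{i_k}(\tau)\to(u,x)(\tau)\quad\text{for every }\tau .$$
Indeed, convergence in $L^1$ is then automatic. The displayed condition is coanalytic in $(x,(i_k))$, so its projection is $\PCA$.

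Finally, a point $e\in\R^d$ is the endpoint of a simple limit solution, for some input, if and only if there is $(i_k)$ such that $(\pi_{i_k})$ is uniformly bounded, is a Cauchy sequence at every $\tau$, and has state components tending to $e$ at time $T$. This condition is coanalytic in $(e,(i_k))$, which proves the last assertion. \qed

\section{Further developments}\label{secopen}

\subsection{Smaller systems}
The number of inputs in \eqref{S} is minimal, but we have not tried to minimize the dimension of the state. We do not know the least dimension in which the conclusions of Corollary \ref{norep} can hold for a polynomial or analytic system.

\subsection{Structured systems}
The construction combines a drift, which records integrals along the trajectory, with brackets that dilate some coordinates by arbitrarily large factors. It says nothing about driftless systems, or about systems whose vector fields generate a nilpotent Lie algebra. Representation theorems for such classes are not excluded by our results.

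\subsection{Stronger modes of convergence}
For a continuous input, the uniform limits of regular pairs form a closed set, so the obstruction found here does not apply to them. It would be useful to identify intermediate modes of convergence that retain the discontinuous solutions needed in optimal control and still admit a Borel representation. For general systems, Corollary \ref{norep} shows that any such subclass of the simple limit solutions must omit some polynomial solutions for the zero input.

\end{document}
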